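# Sharper Proportionality for Couples, Triples, and Larger Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indivisible goods are divided among groups of agents with additive valuations, and all members of a group share its bundle. Gölz and Yaghoubizade showed that some fractionally Pareto optimal (fPO) allocation is proportional up to $i$ goods (PROP$i$) for the $i$-th agent of each group. We show that, for a group of size $k$, the list of guarantees $(1,\dots,k)$ can be replaced by any list in which every $j$ entries sum to at least $1+\dots+j$. Such an allocation can be found in polynomial time. The guarantee common to all members thus improves from $k$ to $(k+1)/2$ goods. For groups of three this gives PROP2, and PROP1 is known to be impossible.

A second rounding method gives an fPO allocation that is PROP1 for the first agent of each group and PROP-$O(\sqrt i)$ for the $i$-th. This growth rate is optimal.

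For couples, we show that PROP1 and fPO are incompatible, and that PROP1 alone is achievable when each agent assigns at most two different values to the goods. Whether PROP1 is achievable for couples with arbitrary additive valuations remains open.

## 1 Introduction

A music school has one recording studio and must divide next term's sessions among its student trios. Each session goes to one trio and benefits all three of its players. But the players disagree: the pianist prefers mornings, the cellist works on weekdays, and the violinist mostly cares about the week before her audition. Suppose that each player's value for a set of sessions is the sum of her values for the single sessions.

With $n$ trios, a player can reasonably ask for $1/n$ of her value for all sessions. Since sessions are indivisible, this is not always possible. One therefore asks for *proportionality up to $c$ goods* (PROP$c$): each player would reach her share if her trio were given $c$ more sessions of her choice. The school also wants to avoid waste. *Fractional Pareto optimality* (fPO) says that no other schedule, even one that splits sessions, helps some player without hurting another.

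Gölz and Yaghoubizade [GY26] showed that fPO can be combined with PROP1 for the first member of each group, PROP2 for the second, PROP3 for the third, and so on. They also showed that PROP1 cannot be promised to all members of trios. Their theorem leaves open whether the third player must accept PROP3. More generally, it gives the later members of a group a guarantee that worsens linearly with their position. This leads to our question:

> *How much must proportionality be relaxed for each member of a group if the allocation is also to be efficient?*

### 1.1 Our Techniques and Results

All results concern nonnegative additive valuations, and all positive results hold for any number of groups.

In Section 3, we call a list $(c_1,\dots,c_k)$ *admissible* if any $j$ of its entries sum to at least $j(j+1)/2$. We prove that each group may choose any admissible list, and that an fPO allocation that is PROP$c_i$ for its $i$-th member can be found in polynomial time (Theorem 1). The list $(1,\dots,k)$ recovers the main theorem of [GY26]. The constant list nearly halves the guarantee common to all members:

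| group size | 2 | 3 | 4 | 5 | $k$ |
|---|---|---|---|---|---|
| [GY26] | 2 | 3 | 4 | 5 | $k$ |
| Theorem 1 | $3/2$ | 2 | $5/2$ | 3 | $(k+1)/2$ |

The new ingredient is a *merging* step for iterative rounding. When no agent's constraint can be dropped, we replace two agents by one artificial agent whose satisfaction implies that of both.

In Section 4, we replace linear growth by square-root growth. Some fPO allocation is PROP1 for the first member of each group and PROP$(900\sqrt i)$ for the $i$-th (Theorem 2). The bound depends on neither the number nor the sizes of the groups, and its order is optimal. Because of the constant, it improves on Theorem 1 only for very large groups.

Section 5 concerns the conjecture of [GY26] that couples always admit a PROP1 allocation. We prove it for *bivalued* valuations, where each agent uses at most two values of her own choosing (Theorem 3). This includes all binary valuations. We do not settle the general conjecture, but we show that it fails if fPO is also required, even with PROP$c$ in place of PROP1 for any $c<9/8$ (Theorem 4). Hence PROP2 is the best integer guarantee compatible with fPO, both for couples and for triples.

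### 1.2 Related Work

Our starting point is the algorithm of [GY26], which builds on the rounding of Shmoys and Tardos [ST93]. We reuse its counting argument and its way of obtaining fPO (see also [AMS20]). For binary couples, [GY26] prove PROP1 when there are three couples or when all agents approve equally many goods. Bu et al. [BLL+23] study a model equivalent to couples and prove PROP2 for bivalued valuations. Theorem 3 strengthens both results. For envy-freeness, no guarantee independent of the number of couples is possible [Dup26].

Manurangsi and Suksompong [MS22] connected group fair division to discrepancy theory. Manurangsi and Meka [MM26] showed that the optimal proportionality guarantee for groups of equal size $k$ is $\Theta(\sqrt k)$. Shekhovtsov et al. [SSCK26] showed that, for unequal sizes, it is the square root of the average size, up to logarithmic factors. Their Theorem 13 also yields a discrepancy bound of $O(\sqrt i\log^{3/2}k)$ for the $i$-th agent, where $k\ge2$ is the largest group size. These asymptotic results do not address fPO or determine the guarantee for triples.

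The proof of Theorem 2 adapts the multiplicative-weights method of Levy, Ramadas, and Rothvoss [LRR17] for Spencer's theorem [Spe85]. Bansal and Nagarajan [BN16] round a linear system so that its $j$-th constraint has error $O(\sqrt j)$. In their result, $j$ is a position in one global list, whereas we need a separate list for each group. Using the spare dimensions of iterative rounding to control further constraints is an idea found in [Ban19].

## 2 Preliminaries

We follow the notation of [GY26]. There are a set $M$ of $m$ goods and a set $\mathcal G$ of $n\ge2$ groups. The $i$-th agent of group $g$ is $(g,i)$, and her valuation is $u_{gi}:M\to\mathbb R_{\ge0}$. For a valuation $u$, a vector $y\in\mathbb R^M$, and a set $S\subseteq M$, we write
$$u(y)=\sum_{\alpha\in M}y_\alpha u(\alpha),\qquad u(S)=u(\mathbf 1_S),\qquad y(S)=\sum_{\alpha\in S}y_\alpha .$$
Minima and maxima of valuations and vectors are taken good by good.

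A *fractional allocation* $x$ consists of vectors $x_g=(x_{\alpha g})_{\alpha\in M}\in[0,1]^M$ that sum to $\mathbf 1_M$. An *allocation* is a partition $\{B_g\}_{g\in\mathcal G}$ of $M$. It is a *rounding* of $x$ if $x_{\alpha g}>0$ whenever $\alpha\in B_g$. A fractional or discrete allocation is *fPO* if no fractional allocation gives every agent at least as much utility and some agent more.

For real $c\ge0$, the value of a bundle $B$ after adding $c$ goods is
$$u^{+c}(B)=\max\{u(z):\ \mathbf 1_B\le z\le\mathbf 1_M,\ z(M\setminus B)\le c\}.$$
An allocation is *PROP$c$* for $(g,i)$ if $u_{gi}^{+c}(B_g)\ge u_{gi}(M)/n$, and it is PROP$c$ if this holds for all agents. For integer $c$, this is the usual definition. For $c=3/2$, the agent adds her best missing good and half of her second-best missing good.

We say that $B$ *$c$-covers* $y\in[0,1]^M$ for $u$ if $u^{+c}(B)\ge u(y)$, and we call $c$ the *allowance*. The following observation from [GY26] reduces our task to rounding.

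**Lemma 1.** *One can compute in polynomial time a fractional allocation $x$ such that $u_{gi}(x_g)\ge u_{gi}(M)/n$ for all agents and every rounding of $x$ is fPO.*

*Proof.* Maximize the sum of utilities subject to these inequalities. This linear program is feasible, since all goods can be split equally. An optimum $x$ is fPO, because a Pareto improvement would be feasible and have a larger objective. If a rounding $b$ of $x$ were dominated by $b'$, then, for small $\varepsilon>0$, the vector $x+\varepsilon(b'-b)$ would be a fractional allocation dominating $x$. ∎

## 3 Proportionality for Small Groups

Iterative rounding moves a fractional allocation toward integrality while preserving all utilities. When it gets stuck, some group with $k$ remaining agents holds at most $k$ units of the unassigned goods. An agent with allowance $k$ is then safe whatever happens, so her constraint can be removed. For a trio with allowances $(2,2,2)$, however, nobody need be safe. We will instead turn this trio into a couple with allowances $(1,2)$.

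### 3.1 Merging Two Agents

We first show that an agent may cap her values for her best goods.

**Lemma 2.** *Let $y\in[0,1]^M$ and $\theta\ge0$ satisfy $y(\{\alpha:u(\alpha)>\theta\})\le c$. If $B$ $c$-covers $y$ for $\min(u,\theta)$, then it $c$-covers $y$ for $u$.*

*Proof.* Let $L_t=\{\alpha:u(\alpha)>t\}$. Adding missing goods in order of decreasing value maximizes $z(L_t)$ for all $t$ at once. Hence
$$u^{+c}(B)-u(y)=\int_0^\infty\Big(\min\{|L_t|,\ |B\cap L_t|+c\}-y(L_t)\Big)\,dt .$$
The integral over $[0,\theta)$ is the same expression for $\min(u,\theta)$, so it is nonnegative. For $t\ge\theta$, the integrand is nonnegative because $y(L_t)\le\min\{|L_t|,c\}$. ∎

**Lemma 3 (Merging).** *Let $y\in[0,1]^M$ with $y(M)\le k$. Let $u_1,u_2$ be valuations, and let $c_1,c_2\le k$ satisfy $c:=c_1+c_2-k\ge0$. There is a valuation $v$ such that every bundle that $c$-covers $y$ for $v$ also $c_i$-covers $y$ for $u_i$, for $i=1,2$.*

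*Proof.* Let $\theta_i$ be the least $\theta\ge0$ with $y(\{u_i>\theta\})\le c_i$. It is either zero or a value of $u_i$. Put $\bar u_i=\min(u_i/\theta_i,1)$ if $\theta_i>0$, and $\bar u_i\equiv1$ otherwise. These valuations have two properties.

- **(A)** A bundle that $c_i$-covers $y$ for $\bar u_i$ also does so for $u_i$. This follows from Lemma 2. If $\theta_i=0$, that lemma applies to every bundle.
- **(B)** The set $R_i=\{\bar u_i<1\}$ satisfies $y(R_i)\le k-c_i$. If $\theta_i=0$, the set is empty. Otherwise, minimality of $\theta_i$ gives $y(\{u_i\ge\theta_i\})>c_i$.

Define $v=\min(\bar u_1,\bar u_2)$, and let $z$ witness that $B$ $c$-covers $y$ for $v$. Set $z'_\alpha=\max(z_\alpha,y_\alpha)$ for $\alpha\in R_2$, and $z'_\alpha=z_\alpha$ elsewhere. By (B),
$$z'(M\setminus B)\le c+(k-c_2)=c_1 .$$
The valuation $\bar u_1-v$ is nonnegative and vanishes outside $R_2$, and $z'\ge y$ on $R_2$. Therefore
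$$\bar u_1(z')=v(z')+(\bar u_1-v)(z')\ \ge\ v(y)+(\bar u_1-v)(y)=\bar u_1(y).$$
By (A), $B$ $c_1$-covers $y$ for $u_1$. The argument for $u_2$ is symmetric. ∎

Write $T_j=j(j+1)/2$. Recall that a list is *admissible* if, for every $j$, any $j$ of its entries sum to at least $T_j$. Deleting an entry preserves admissibility, and so does merging the two largest entries.

**Lemma 4.** *If $c_1\le\dots\le c_k$ is admissible and $k\ge2$, then $(c_1,\dots,c_{k-2},\,c_{k-1}+c_k-k)$ is admissible.*

*Proof.* Let $S_j=c_1+\dots+c_j$. Only selections containing the new entry need checking. It thus suffices to show $S_{j-1}+c_{k-1}+c_k\ge T_j+k$ for $1\le j\le k-1$.

Put $r=k-j+1\ge2$. The numbers $c_{k-1},c_k$ are the largest two of the $r$ numbers $c_j,\dots,c_k$. Their sum is therefore at least $\frac2r(S_k-S_{j-1})$, and
$$S_{j-1}+c_{k-1}+c_k\ \ge\ \Big(1-\frac2r\Big)S_{j-1}+\frac2rS_k\ \ge\ T_{j-1}+\frac2r\,(T_k-T_{j-1}).$$
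Since $T_k-T_{j-1}=r(j+k)/2$, the right side equals $T_j+k$. ∎

### 3.2 Iterative Rounding with Merges

The algorithm keeps a set $M'$ of unassigned goods and a fractional allocation $y$ of $M'$. For each group $g$, it also keeps $k_g$ *requests* $(v,c)$, each consisting of a valuation and an allowance. Initially, $M'=M$, $y$ is the fractional allocation to be rounded, and the requests are those of the agents. While $M'\ne\emptyset$, it performs the first applicable step below.

1. **Assign.** If some $y_{\alpha g}=1$, give $\alpha$ to $g$ and remove it from $M'$.
2. **Drop or merge.** Suppose that some group has $k_g\ge1$ and $y_g(M')\le k_g$. If one of its requests has allowance at least $k_g$, delete that request. Otherwise, merge its two requests of largest allowance, applying Lemma 3 on $M'$ to $y_g$ with $k=k_g$.
3. **Move.** Find $\delta\neq0$, supported on the positive entries of $y$, such that $\sum_g\delta_{\alpha g}=0$ for all $\alpha\in M'$ and $v(\delta_g)=0$ for each request $(v,c)$ of each group $g$. Move $y$ in direction $\delta$ until a positive entry becomes zero.

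**Theorem 1.** *For each group $g$, let $(c_{g1},\dots,c_{g|g|})$ be admissible. Every fractional allocation $x$ has a rounding in which $B_g$ $c_{gi}$-covers $x_g$ for $u_{gi}$, for all agents $(g,i)$. In particular, some fPO allocation is PROP$c_{gi}$ for every agent $(g,i)$. For rational input, these allocations can be computed in polynomial time.*

*Proof.* By Lemma 1, it suffices to analyze the algorithm started at $x$.

**Well-definedness.** By Lemma 4, the allowances of each group stay admissible. In particular, they are all at least $1$. If Step 2 cannot delete a request, then $k_g\ge2$ and the hypotheses of Lemma 3 hold.

Suppose that the first two steps do not apply. Every good in $M'$ then has at least two positive entries, so Step 3 has at least $2|M'|$ unknowns. Every group with $k_g\ge1$ has $k_g<y_g(M')$, so $\sum_gk_g<|M'|$. There are thus fewer than $2|M'|$ homogeneous equations, and a nonzero solution exists. It has a negative entry, because its entries for each good sum to zero.

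**Covering.** Zero entries stay zero, so the output is a rounding of $x$. We prove the following claim by backward induction over the steps:

> In every state, for each request $(v,c)$ of each group $g$, the set $B_g\cap M'$ $c$-covers $y_g$ for $v$ on the ground set $M'$.

Here $B_g$ is the final bundle. The claim is trivial when $M'=\emptyset$. Assume that it holds after a step.

- If the step assigned $\alpha$, extend each witness $z$ of each group $h$ by $z_\alpha=y_{\alpha h}\in\{0,1\}$. This uses no allowance and adds the same amount to both sides of the covering inequality.
- If it deleted a request, then $z=\max(\mathbf 1_{B_g\cap M'},y_g)$ is a witness for that request, because $y_g(M')\le k_g\le c$.
- If it merged two requests, Lemma 3 applies.
- If it moved $y$, no value $v(y_g)$ changed.

So the claim also holds before the step. In the initial state, it is the desired guarantee.

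**Running time.** Each step removes a good, a request, or a positive entry, so there are polynomially many steps. To bound the size of the numbers, scale all valuations to be integral. In Lemma 3, multiplying $v$ by $\max(\theta_1,1)\max(\theta_2,1)$ makes it integral and bounded by that product. Thus bit lengths at most add in a merge.

In Step 3, we can then choose an integral $\delta$ of polynomial bit length. The move multiplies a common denominator of $y$ by one of the numbers $|\delta_{\alpha g}|$. Hence all bit lengths remain polynomial. ∎

The constant list with $k$ entries equal to $(k+1)/2$ is admissible, which gives the following.

**Corollary 1.** *An fPO allocation that is PROP$\frac{|g|+1}{2}$ for every member of every group $g$ can be computed in polynomial time. In particular, groups of size at most three admit an fPO and PROP2 allocation.*

By [GY26], five or more groups of three need not admit a PROP1 allocation. So PROP2 is the best integer guarantee for triples, with or without fPO.

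For couples, admissibility is exactly the condition under which every fractional allocation can be rounded. We prove this in Appendix A.

**Proposition 1.** *Suppose that $c_1,c_2\ge0$ and $(c_1,c_2)$ is not admissible. Then there are couples with binary valuations and a fractional allocation $x$ such that, in every allocation, some agent $(g,i)$ has $u_{gi}^{+c_i}(B_g)<u_{gi}(x_g)$.*

This proposition concerns arbitrary fractional allocations. It does not show that $3/2$ is optimal for proportionality.

## 4 Proportionality for Large Groups

In a large group, we can do better than abandoning an agent once her utility can no longer be preserved exactly. We keep her loss small until the rounding is complete. We first state this for valuations with values in $[0,1]$, which we call *tests*.

**Lemma 5.** *Let each group $g$ have a finite sequence of tests $v_{g1},v_{g2},\ldots:M\to[0,1]$. Every fractional allocation $x$ has a rounding such that, for every $g$, the bundle $B_g$ $1$-covers $x_g$ for $v_{g1}$, and*
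$$v_{gj}(B_g)\ge v_{gj}(x_g)-313\sqrt j\qquad\text{for all }j.$$

The proof is in Appendix B. Its main point is that a group with $d$ fractional entries can protect its tests with at most $d/2$ linear equations, and that these equations leave a common direction in which to move. A group's losses are charged only to the movement of its own entries, so the number of groups does not enter the bound.

To obtain a statement about missing goods, we treat an agent's best goods separately from the others, an idea from [MS22].

**Theorem 2.** *For any number and sizes of groups, there is an fPO allocation that is PROP1 for each agent $(g,1)$ and PROP$(900\sqrt i)$ for each agent $(g,i)$.*

*Proof.* Take $x$ from Lemma 1. Let $v_{g1}$ be $u_{g1}$, scaled to have values in $[0,1]$.

Fix an agent $(g,i)$ with $i\ge2$, and write $u=u_{gi}$ and $\Delta=313\sqrt{2i}$. Order the goods by decreasing value. Let $P$ be the shortest prefix with $|P|-x_g(P)\ge\Delta$, or let $P=M$ if there is none. In both cases, $|P|-x_g(P)<\Delta+1$. Let $\theta$ be the least value in $P$. This agent contributes the tests
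$$v_{g,2i-2}=\mathbf 1_P,\qquad v_{g,2i-1}=\frac{u\cdot\mathbf 1_{M\setminus P}}{\theta},$$
where the second test is zero if $\theta=0$.

Apply Lemma 5. The resulting allocation is fPO and is PROP1 for the first agents. For our fixed agent, the first test gives
$$|P\setminus B_g|\le|P|-x_g(P)+\Delta<2\Delta+1\le900\sqrt i .$$
It remains to show that $u(B_g\cup P)\ge u(x_g)$. This is clear if $P=M$ or $\theta=0$. Otherwise, the choice of $P$ and the second test give
$$u(P)\ge\sum_{\alpha\in P}x_{\alpha g}u(\alpha)+\theta\Delta,\qquad u(B_g\setminus P)\ge\sum_{\alpha\notin P}x_{\alpha g}u(\alpha)-\theta\Delta .$$
Adding these inequalities completes the proof. ∎

The rate $\sqrt i$ is optimal even without fPO. For any $n\ge2$, guaranteeing PROP$c$ to $n$ groups of size $k$ requires $c=\Omega(\sqrt k)$ [MM26]. So if $f$ is nondecreasing and PROP$f(i)$ can always be guaranteed to all agents $(g,i)$, then $f(k)=\Omega(\sqrt k)$.

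## 5 PROP1 Among Couples

In this section, all groups have size two.

### 5.1 Existence of PROP1 for Bivalued Valuations

A valuation is *bivalued* if it takes at most two values on single goods. These values may differ between agents. An allocation is *balanced* if its bundle sizes differ by at most one.

The difficulty is that a couple may be satisfied either by one good that both partners like or by two goods, one for each partner. We coordinate these choices by giving the couples distinct numbered *tickets*. After that, a matching assigns the goods.

**Theorem 3.** *For any number of couples with bivalued valuations, a balanced PROP1 allocation exists and can be computed in polynomial time.*

*Proof.* Let $H_{gi}$ be the set of goods of highest value to $(g,i)$. We find a balanced allocation with
$$|B_g\cap H_{gi}|\ge\lfloor|H_{gi}|/n\rfloor\qquad\text{for all }(g,i).\tag{1}$$
This suffices. After adding a best missing good, the agent has at least $|H_{gi}|/n$ goods of $H_{gi}$ and at least $m/n$ goods in total. Her valuation is a nonnegative combination of $\mathbf 1_{H_{gi}}$ and $\mathbf 1_M$, so she reaches her share.

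**Plans and tickets.** Fix a couple $g$. For $i=1,2$, let $a_i=\lfloor|H_{gi}|/n\rfloor$ and choose $A_i\subseteq H_{gi}$ of size $a_in$. Put $C=A_1\cap A_2$, and write $|C|=tn+r$ with $0\le r<n$. For $h=a_1+a_2-t$, we have $|A_1\cup A_2|=hn-r$.

A *plan* is a list of sets, called *slots*, which are to be filled with distinct goods from those sets. Filling either of the following plans gives (1) for both partners.

| plan | slots | tickets |
|---|---|---|
| I (only if $r>0$) | $t+1$ copies of $C$, and $a_i-t-1$ copies of $A_i\setminus C$ for $i=1,2$ | $tn+1,\dots,tn+r$ |
| II | $t$ copies of $C$, and $a_i-t$ copies of $A_i$ for $i=1,2$ | $(h-1)n+1,\dots,hn-r$ |

A couple with $r=0$ uses Plan II and takes no ticket. If $r>0$, then $a_1,a_2\ge t+1$. Hence $h\ge t+2$, and the table lists $n$ distinct tickets. Since there are only $n$ couples, those with $r>0$ can pick distinct tickets from their own tables, one after another. Each uses the plan belonging to its ticket.

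**Counting slots.** For $S\subseteq M$, let $\nu_g(S)$ be the number of slots of $g$ contained in $S$, and let $q=\lfloor|S|/n\rfloor$. We claim that
$$\nu_g(S)\le q+1,\quad\text{with equality only if $g$ holds a ticket in }\{qn+1,\dots,|S|\}.\tag{2}$$
There are four cases.

- *$S$ does not contain $C$.* Under Plan II, $\nu_g(S)=0$. Under Plan I, only copies of the disjoint sets $A_i\setminus C$ can be counted. Each of these sets has at least $n$ goods per copy, so $\nu_g(S)\le q$.
- *$S$ contains $C$ but neither $A_i$.* Here $q\ge t$. Plan II gives $\nu_g(S)=t$. Plan I gives $t+1$, which exceeds $q$ only if $q=t$. In that case, the ticket exceeds $qn$ and is at most $|C|\le|S|$.
- *$S$ contains exactly one $A_i$.* Both plans give $\nu_g(S)=a_i\le q$.
- *$S$ contains $A_1\cup A_2$.* Here $q\ge h-1$. Plan I gives $\nu_g(S)=h-1$. Plan II gives $h$, which exceeds $q$ only if $r>0$ and $q=h-1$. In that case, the ticket exceeds $qn$ and is at most $hn-r\le|S|$.

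**Matching.** Since the tickets are distinct, (2) implies
$$\sum_g\nu_g(S)\le qn+(|S|-qn)=|S| .$$
By Hall's theorem, all slots of all couples can be filled with distinct goods, and a matching algorithm does so in polynomial time.

Finally, apply (2) to $S=M$. No couple has more than $\lfloor m/n\rfloor+1$ slots, and at most $m\bmod n$ couples have that many. The unmatched goods can therefore be distributed so that the allocation is balanced. ∎

### 5.2 Impossibility of PROP1 Together with fPO

Corollary 1 gives couples fPO together with PROP$\frac32$. The allowance cannot be lowered to $1$, or even close to $1$.

**Theorem 4.** *For every $c<9/8$, there is an instance with couples in which no fPO allocation is PROP$c$. For $c=1$, twelve couples and twenty goods suffice.*

*Proof.* Take $2s+1$ *blocks* of four couples each, so that $n=8s+4$. Choose $s\ge1$ and $\varepsilon>0$ with
$$c(1+\varepsilon)<1+s/n .$$
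This is possible because $s/n\to1/8$. For $c=1$, we can take $s=1$.

Within each block, number the couples $1$ to $4$. Create one good for each pair of couples in the block, and call it *attached* to those two couples. The goods have three types:

| goods of a block | type | liked by |
|---|---|---|
| $\{1,2\},\ \{3,4\}$ | shared | all agents |
| $\{1,3\},\ \{2,4\}$ | 1 | the first agents of all $n$ couples |
| $\{1,4\},\ \{2,3\}$ | 2 | the second agents of all $n$ couples |

Add $s$ *spare* goods of type 1 and $s$ of type 2. An agent values a liked good at $1+\varepsilon$ if it is spare or attached to her couple, and at $1$ otherwise. She values all other goods at $0$.

Suppose that an allocation is fPO and PROP$c$. Let $\ell_{gi}$ be the number of goods in $B_g$ that $(g,i)$ likes. Each agent likes $n+s$ goods, so her share exceeds $c(1+\varepsilon)$. Hence $\ell_{gi}\ge1$. All $i$-th agents like the same goods, so $\sum_g(\ell_{gi}-1)=s$ for $i=1,2$.

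Now split every block good equally between the two couples to which it is attached, and give $\ell_{gi}-1$ spare goods of type $i$ to couple $g$. In this fractional allocation, $(g,i)$ has utility $(1+\varepsilon)\ell_{gi}\ge u_{gi}(B_g)$. By fPO, equality holds for all agents. Therefore, the original allocation gives every block good to a couple to which it is attached.

There are only $2s$ spare goods, so the couples of some block receive none. In that block, one of the couples $1,2$ and one of the couples $3,4$ receive no shared good. Each of these two couples must then hold both its attached good of type 1 and its attached good of type 2. But one such good is attached to both of them, a contradiction. ∎

## 6 Conclusion

Efficiency is compatible with proportionality up to $(k+1)/2$ goods in groups of size $k$. By a different rounding, it is also compatible with proportionality up to $O(\sqrt i)$ goods for the $i$-th member. These results determine the best integer guarantee for triples and the optimal growth rate in a member's position.

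Several questions remain. For couples, the best common allowance compatible with fPO lies between $9/8$ and $3/2$. Without fPO, the PROP1 conjecture is open for general additive valuations, and Theorem 4 shows that no method that always returns an fPO allocation can prove it. We also do not know whether groups of four always admit PROP2, or whether a single allocation can give every agent $(g,i)$ the allowance $\min\{i,O(\sqrt i)\}$.

# Appendix

## A Proof of Proposition 1: Necessity of Admissibility for Couples

An agent with a binary valuation whose fractional utility exceeds her allowance must receive a good that she values. We construct instances in which this is impossible.

First suppose that $\min(c_1,c_2)<1$. Choose $r$ with $r/(r+1)>\min(c_1,c_2)$. Split $r$ goods, valued at $1$ by everyone, equally among $r+1$ couples. Every allocation leaves some couple with nothing, as required.

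Otherwise, $c_1,c_2\ge1$ and $c_1+c_2<3$. Choose $d_i>c_i$ such that $\lambda:=d_1+d_2-2<1$. Note that $d_i-1<\lambda$. Choose $r$ with $w_0:=r/(r+1)>\lambda$, and define
$$w_{j+1}=2w_j-\lambda .$$
This sequence increases without bound. Let $\ell$ be the first index with $w_\ell\ge\min(d_1,d_2)$. For $j<\ell$, we then have $0<d_i-w_j<1$.

Create $r+1$ chains of couples, each of the form $g_0,\dots,g_\ell$, and define the goods and $x$ as follows.

- There are $r$ goods split equally among the first couples of all chains. These are the *common goods* of those couples.
- For each chain and each $j<\ell$, there are two goods $\alpha_{j1},\alpha_{j2}$. Couple $g_j$ holds a fraction $d_i-w_j$ of $\alpha_{ji}$, and $g_{j+1}$ holds the rest. These two goods are the common goods of $g_{j+1}$.

Since $2-d_1-d_2+2w_j=w_{j+1}$, each couple $g_j$ holds $w_j$ units of its common goods. Agent $(g_j,i)$ has value $1$ for the common goods of $g_j$ and, if $j<\ell$, for $\alpha_{ji}$. She values nothing else. For $j<\ell$, her fractional utility is $d_i>c_i$.

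Suppose that an allocation satisfies all agents. In some chain, $g_0$ receives none of the $r$ initial goods. Whenever $g_j$ with $j<\ell$ receives no common good, it must receive both $\alpha_{j1}$ and $\alpha_{j2}$, so $g_{j+1}$ receives no common good either. Thus $g_\ell$ receives nothing of value. But its agents have fractional utility $w_\ell>\min(c_1,c_2)$, a contradiction. ∎

## B Proof of Lemma 5: Rounding with Position-Dependent Losses

Start from $y=x$. Each step replaces $y$ by $y+\delta$, where $\delta$ is supported on the *fractional* entries, those in $(0,1)$. Integral entries never change, so the result is a rounding of $x$.

Let $E_g$ be the set of goods for which $g$ has a fractional entry. Put $d_g=|E_g|$ and $F=\bigcup_gE_g$. We require $\sum_g\delta_{\alpha g}=0$ for each $\alpha\in F$. Each group adds further equations, described below. When discussing one group, we write $v_j$ for $v_{gj}$ and ignore indices for which it has no test.

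**Equations when $d_g\le16$.** The group is *released*, permanently, the first time that both $d_g\le16$ and $y_g(E_g)\le1$. A released group imposes no equation. An unreleased group with $d_g\le16$ imposes $v_1(\delta_g)=0$.

**Equations when $d_g>16$.** Let $D\ge32$ be the power of two with $D/2<d_g\le D$, and let $q=D/16$. A *phase* of the group is a maximal sequence of steps that begin with the same value of $D$. Let $\ell_j$ be the decrease of $v_j(y_g)$ since the start of the current phase. Define
$$w_j=(q/j)^2\exp\big(\ell_j/\sqrt D\big)\quad(j>q),\qquad\Phi=\sum_{j>q}w_j,\qquad Q(z)=\sum_{j>q}w_j\,v_j(z)^2,$$
where $Q$ is a quadratic form on $\mathbb R^{E_g}$. The group imposes these equations:

1. $\langle y_g,\delta_g\rangle=0$.
2. $v_j(\delta_g)=0$ for $j\le q$.
3. $v_j(\delta_g)=0$ for the $q$ indices $j>q$ of largest weight $w_j$, or for all such indices if there are fewer.
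4. $\sum_{j>q}w_jv_j(\delta_g)=0$.
5. $\delta_g$ is orthogonal to $q$ orthonormal eigenvectors of $Q$ belonging to its largest eigenvalues.

These are at most $3q+2\le D/4<d_g/2$ equations.

**A direction exists.** Suppose that $d=\sum_gd_g>0$. Each good in $F$ has at least two fractional entries, so $|F|\le d/2$.

A group with $d_g=0$ imposes no equation. An unreleased group with $d_g\le16$ has $y_g(E_g)>1$, and hence $d_g\ge2$. So a group with $d_g>0$ imposes fewer than $d_g/2$ equations, unless it is unreleased with $d_g=2$, in which case it imposes exactly $d_g/2$.

If all groups with $d_g>0$ were of this last kind, then $|F|=\sum_gy_g(E_g)>d/2$, which is impossible. There are therefore fewer than $d$ homogeneous equations in $d$ unknowns, and a nonzero solution $\delta$ exists.

**Termination.** Choose the sign of $\delta$ so that $\langle y,\delta\rangle\ge0$. Scale it to be as long as possible subject to $\|\delta\|_2\le1$ and $0\le y+\delta\le1$. The step either makes another entry integral or increases $\|y\|_2^2$ by at least $1$. Since $\|y\|_2^2$ never decreases and is at most $m$, the process ends within $mn+m$ steps.

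**The loss in one phase.** Fix a group and one of its phases. Initially,
$$\Phi\le q^2\sum_{j>q}j^{-2}\le q .$$
The form $Q$ is positive semidefinite and has trace at most $D\Phi$. Equation 5 therefore gives
$$Q(\delta_g)\le\frac{D\Phi}{q}\,\|\delta_g\|_2^2=16\,\Phi\,\|\delta_g\|_2^2 .$$
A step multiplies $w_j$ by $e^{\zeta_j}$, where $\zeta_j=-v_j(\delta_g)/\sqrt D$. By Cauchy–Schwarz, $|\zeta_j|\le1$, so $e^{\zeta_j}\le1+\zeta_j+\zeta_j^2$. The linear terms cancel by equation 4, and the new potential is at most
$$\Phi+\frac{Q(\delta_g)}D\ \le\ \Phi\exp\Big(\frac{16\|\delta_g\|_2^2}{D}\Big).$$
By equation 1, the step increases $\|y_g\|_2^2$ by exactly $\|\delta_g\|_2^2$. At most $D$ entries of $y_g$ change during the phase, so these increases sum to at most $D$. Hence $\Phi\le qe^{16}$ throughout the phase.

By equation 3, a weight can change only when it is at most $\Phi/q\le e^{16}$. It then grows by a factor of at most $e$. All weights start below $1$, so they never exceed $e^{17}$. Since $\sqrt D=4\sqrt q$, the loss of test $j$ in this phase is at most
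$$4\sqrt q\,\big(17+2\ln(j/q)\big)\qquad\text{if }j>q.$$
By equation 2, the loss is zero if $j\le q$.

**The total loss.** Since $d_g$ never increases, each value of $q$ occurs in at most one phase. For each integer $s\ge0$, at most one power of two satisfies $j/2^{s+1}\le q<j/2^s$. The loss of test $j$ over all phases is thus at most
$$4\sqrt j\,\sum_{s\ge0}2^{-s/2}\big(17+2(s+1)\ln2\big)<297\sqrt j .$$
Here we used $\sum_s2^{-s/2}=2+\sqrt2$ and $\sum_s(s+1)2^{-s/2}=(2+\sqrt2)^2$. Once $d_g\le16$, the test loses at most $16$ more. Its total loss is at most $313\sqrt j$.

**The first test.** Every group is eventually released, at the latest when $d_g=0$. Until then, $v_1(y_g)=v_1(x_g)$. Let $y^*$ be the fractional allocation at the time of release. The final bundle $B_g$ contains every good with $y^*_{\alpha g}=1$, and the fractional entries of $y_g^*$ sum to at most $1$. Hence $z=\max(\mathbf 1_{B_g},y_g^*)$ shows that $B_g$ $1$-covers $x_g$ for $v_1$. ∎
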